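# A sharp threshold for Liu–Storey projection schemes in ℓ₁ recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient projection schemes are routinely applied to ℓ₁-regularized least squares through the equation $\min\{x,Ax+D\}=0$, which is taken to be monotone for every sensing matrix $H$. We show that this is false and determine what holds in its place. For any observation and regularization parameter, the separation inequality behind these schemes holds on the nonnegative orthant if and only if $\|H\|\le2$. The same number decides convergence. With trial points projected onto the orthant, the restarted Liu–Storey and Polak–Ribière–Polyak schemes solve a given problem for all parameters and starting points if and only if $\|H\|\le2$. On every problem with $\|H\|>2$, for suitable parameters, they diverge faster than geometrically from an open set of starting points, with or without this projection. Without it, the usual convergence theorem for bounded descent directions holds for $\|H\|\le\sqrt2$ and under no larger norm bound. For any fixed parameters, both schemes diverge from the customary starting point, with probability tending to one, on unnormalized Gaussian compressed sensing problems with small noise. The three-term scheme of Kiri, Waziri and Ahmed, with its published parameters, diverges on some problems with a single unknown.

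**AMS subject classifications (2020):** Primary 90C30; Secondary 65K05, 90C33, 94A12.

**Keywords:** Monotone equations; Projection method; Liu–Storey method; Compressed sensing; Divergence.

## 1 Introduction

This paper concerns the problem

$$\min_{u\in\mathbf R^n}\ \tfrac12\|Hu-w\|^2+\delta\|u\|_1,\tag{1}$$

where $H\in\mathbf R^{m\times n}$, $w\in\mathbf R^m$ and $\delta\ge0$. Following [3, 12], write $u=a-b$ with $x=(a,b)\ge0$. Then (1) is equivalent to the constrained system

$$F(x):=\min\{x,Ax+D\}=0,\qquad x\in\Phi:=\mathbf R^{2n}_+,\tag{2}$$

where the minimum is componentwise and, with $e$ the vector of ones,

$$B=H^TH,\quad u_0=H^Tw,\quad A=\begin{pmatrix}B&-B\\-B&B\end{pmatrix},\quad D=\delta e+\begin{pmatrix}-u_0\\u_0\end{pmatrix}.$$

System (2) is the standard application of derivative-free conjugate gradient (CG) schemes for monotone equations. These schemes combine a CG direction with the hyperplane projection of Solodov and Svaiter [10]. Xiao and Zhu [13] and Liu and Li [7] used them for signal recovery. Kiri, Waziri and Ahmed [6] proposed a three-term modification, MLSTM, of the Liu–Storey (LS) method [8] and used it for image deblurring. The justification goes back to Xiao, Wang and Hu [12]: it is the assertion that $F$ is monotone, with no restriction on $H$. This assertion remains in use; see [4, Section 6].

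The convergence proofs need less than monotonicity. They need the separation inequality

$$F(z)^T(z-x^*)\ge0\quad\text{for every zero }x^*\text{ of }F\tag{3}$$

at the trial points $z$. Pseudomonotonicity is also enough for (3).

The closest earlier work is that of Zhao and Li [14]. They showed that the natural residual of a monotone variational inequality need not be monotone, and that it is monotone under a cocoercivity condition. For (2), their condition reads $\|H\|\le\sqrt2$. The methods of He [5] and of Solodov and Tseng [11] avoid any such restriction by moving along $(I+A)F$ in place of $F$. None of these results tells us whether the CG projection schemes solve (2). We know of no earlier necessary and sufficient condition, and of no earlier divergent example.

Our aim is to answer this question. We prove the following.

* For every problem (1), inequality (3) holds on $\Phi$ exactly when $\|H\|\le2$ (Theorem 1).
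* Every scheme with bounded sufficient descent directions converges when $\|H\|\le2$, provided its trial points are projected onto $\Phi$. Without this projection the best norm bound is $\sqrt2$ (Theorems 2 and 4).
* With projected trial points, the restarted LS scheme converges on a given problem for all parameters and starting points exactly when $\|H\|\le2$ (Theorem 3). This is the main result. Its negative half applies to every matrix of larger norm, every $w$ and every $\delta$.
* Divergence does not require specially chosen parameters. It occurs for MLSTM, as published, on a family of problems that includes one-variable problems (Theorem 5). For the classical CG rules it occurs with any fixed parameters on large unnormalized Gaussian problems (Theorem 6).

Section 2 contains preliminaries. Section 3 gives the algorithm and the threshold. Section 4 treats the unprojected scheme and MLSTM, and Section 5 treats compressed sensing. Section 6 concludes.

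## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the spectral norm. We put

$$\lambda=\|H\|^2,\qquad x_\pm=\max\{\pm x,0\},\qquad [x]=a-b\ \text{ for }x=(a,b).$$

The projection onto $\Phi$ is $P_\Phi(x)=x_+$. Since (1) has a minimizer, $F$ has a zero, and all its zeros lie in $\Phi$. The map $F$ is Lipschitz with constant $L=1+2\lambda$, and $F(x)\le x$. Its positively homogeneous part

$$G(x)=\min\{x,Ax\}$$

is also $L$-Lipschitz and satisfies $\|F(x)-G(x)\|\le\|D\|$. The *customary starting point* is $x_0=((u_0)_+,(u_0)_-)$.

The first lemma shows that every $G$ contains a copy of the one-variable problem.

**Lemma 1.** Let $Bv=\lambda v$ with $\|v\|=1$, and define $E:\mathbf R^2\to\mathbf R^{2n}$ by

$$E(a,b)=(av_++bv_-,\ av_-+bv_+).$$

Then $E$ is a linear isometry that commutes with componentwise minima and positive parts. Moreover $G\circ E=E\circ f$, where

$$f(a,b)=\big(\min\{a,\lambda(a-b)\},\ \min\{b,\lambda(b-a)\}\big).\tag{4}$$

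*Proof.* The vectors $E(1,0)$ and $E(0,1)$ are nonnegative unit vectors with disjoint supports. This gives the first assertion. Also $[E(a,b)]=(a-b)v$, so

$$AE(a,b)=\lambda(a-b)(v,-v)=\lambda(a-b)E(1,-1).$$

Taking the minimum with $E(a,b)$ gives (4). □

## 3 Motivation, algorithm and the threshold for global convergence

The minimum in (2) cuts off large positive entries of $Ax+D$ and keeps large negative ones. A line search that sees only $F$ can therefore accept a step that is far too long. We first find the norm of $H$ at which this effect destroys (3). Inequality (5) below is the case of [14] that we need. Inequality (6) gains a factor of two from the paired structure of $A$.

**Lemma 2.** For all $x,x'\in\mathbf R^{2n}$,

$$(F(x)-F(x'))^T(x-x')\ge(1-\lambda/2)\,\|H[x-x']\|^2.\tag{5}$$

For all $x\in\Phi$ and every zero $x^*$ of $F$,

$$F(x)^T(x-x^*)\ge(1-\lambda/4)\,\|H[x-x^*]\|^2.\tag{6}$$

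*Proof.* Put $h=x-x'$ and $l=Ah=(B[h],-B[h])$. Then

$$h^Tl=\|H[h]\|^2,\qquad \|l_+\|^2=\|l_-\|^2=\|B[h]\|^2\le\lambda\|H[h]\|^2.$$

The number $F_i(x)-F_i(x')$ lies between $h_i$ and $l_i$. Hence, for some $\vartheta_i\in[0,1]$,

$$h_i(F_i(x)-F_i(x'))=h_il_i+\vartheta_ih_i(h_i-l_i)\ge h_il_i-l_i^2/4.\tag{7}$$

Summing over $i$ gives (5).

Now let $x\in\Phi$ and $x'=x^*$. We claim that $h_iF_i(x)\ge h_il_i$ whenever $l_i\le0$. By the equality in (7), only the case $l_i<h_i<0$ needs checking. In that case $x_i^*>x_i\ge0$, so $(Ax^*+D)_i=0$. Thus $(Ax+D)_i=l_i<0\le x_i$ and $F_i(x)=l_i$, which proves the claim. Consequently $h^TF(x)\ge h^Tl-\|l_+\|^2/4$, and (6) follows. □

**Theorem 1.** For any $H$, $w$ and $\delta$, inequality (3) holds for all $z\in\Phi$ if and only if $\|H\|\le2$. In particular, if $\|H\|>2$, then $F$ is neither monotone nor pseudomonotone on $\Phi$.

*Proof.* Sufficiency is (6). If $\lambda>4$, then $f(2,1)=(2,-\lambda)$. For $z=sE(2,1)\in\Phi$ and any fixed $x^*$, Lemma 1 gives

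$$F(z)^T(z-x^*)=(4-\lambda)s^2+O(s)\qquad(s\to\infty).$$

This is negative for large $s$. □

We now state the scheme. From here on $F_k$ denotes $F(x_k)$, and we write $y_{k-1}=F_k-F_{k-1}$ and $s_{k-1}=x_k-x_{k-1}$. The map $\Pi$ is the identity in the *plain* version and $P_\Phi$ in the *feasible* version.

**Algorithm 1.**

**Step 0:** Choose $x_0\in\Phi$, $\beta>0$, $\sigma>0$, $\rho\in(0,1)$, $\varsigma\in(0,2)$ and $\tau\in(0,1]$. Set $k=0$.

**Step 1:** If $F_k=0$, stop. Otherwise compute a direction $d_k$. Restart with $d_k=-F_k$ unless

$$F_k^Td_k\le-\tau\|F_k\|^2.\tag{8}$$

**Step 2:** Let $t_k$ be the largest $t\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ for which $z=\Pi(x_k+td_k)$ satisfies

$$F(z)^T(x_k-z)\ge\sigma t^2\|d_k\|^2.\tag{9}$$

Call this point $z_k$.

**Step 3:** Set

$$x_{k+1}=P_\Phi\big(x_k-\varsigma\mu_kF(z_k)\big),\qquad \mu_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

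Increase $k$ by one and return to Step 1.

In the plain version, Steps 2 and 3 are exactly those of [6] with zero stopping tolerance. In both versions,

$$\|x_{k+1}-x_k\|\le2\|x_k-z_k\|\le2t_k\|d_k\|.\tag{10}$$

We call the directions *bounded* if $\|d_k\|\le C\|F_k\|$ for a constant $C$. Two-term CG directions have the form $d_0=-F_0$, $d_k=-F_k+\theta_kd_{k-1}$. The LS, Polak–Ribière–Polyak, conjugate descent and Fletcher–Reeves choices are

$$\theta_k^{LS}=\frac{F_k^Ty_{k-1}}{-d_{k-1}^TF_{k-1}},\quad \theta_k^{PRP}=\frac{F_k^Ty_{k-1}}{\|F_{k-1}\|^2},\quad \theta_k^{CD}=\frac{\|F_k\|^2}{-d_{k-1}^TF_{k-1}},\quad \theta_k^{FR}=\frac{\|F_k\|^2}{\|F_{k-1}\|^2}.$$

A *classical rule* is any two-term rule whose $\theta_k$ is at least the smallest of these four numbers. This includes their nonnegative truncations, convex combinations and min–max hybrids.

**Lemma 3.** In both versions Step 2 terminates, and

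$$t_k\ge\min\left\{\beta,\ \frac{\rho\tau\|F_k\|^2}{(L+\sigma+1/4)\|d_k\|^2}\right\}.\tag{11}$$

*Proof.* Drop the index $k$ and write $z=x+td+\nu$, where $\nu=0$ or $\nu=(x+td)_-$. Since $F(x)\le x$ and $x\ge0$,

$$F(x)^T\nu\le x^T\nu\le\sum_ix_i(t|d_i|-x_i)_+\le\tfrac14t^2\|d\|^2.$$

Together with (8) and $\|x-z\|\le t\|d\|$, this gives

$$F(z)^T(x-z)\ge t\tau\|F(x)\|^2-(L+\tfrac14)t^2\|d\|^2.$$

Thus (9) holds whenever $t\le\tau\|F(x)\|^2/((L+\sigma+1/4)\|d\|^2)$, and (11) follows. □

Given Lemmas 2 and 3, the next proof is the argument of [10]. For its use with PRP directions, compare [2].

**Theorem 2.** Use the plain version with $\|H\|\le\sqrt2$, or the feasible version with $\|H\|\le2$. Suppose that the directions are bounded, or are given by the LS or PRP rule. Then Algorithm 1 stops at a zero of $F$ or converges to one. For bounded directions the convergence is R-linear.

*Proof.* Suppose the run is infinite and put $\ell_k=t_k\|d_k\|$. By Lemma 2, (3) holds at each $z_k$. Hence $F(z_k)^T(x_k-x^*)\ge\mu_k\|F(z_k)\|^2$ for every zero $x^*$, and

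$$\begin{aligned}\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2&\ge\varsigma(2-\varsigma)\mu_k^2\|F(z_k)\|^2\\&\ge\varsigma(2-\varsigma)\left(\frac{\sigma\ell_k^2}{\|F_k\|+L\ell_k}\right)^2.\end{aligned}\tag{12}$$

So $\{x_k\}$ and $\{F_k\}$ are bounded, and $\ell_k\to0$.

Suppose $\inf_k\|F_k\|>0$. For LS and PRP, (10) gives $y_k\to0$, and then (8) gives $\theta_k\to0$. Thus $\{d_k\}$ is a bounded sequence in all cases. By (8) it is also bounded away from zero. Now (11) contradicts $\ell_k\to0$. Hence some cluster point of $\{x_k\}$ is a zero, and (12) shows that the whole sequence converges to it.

For bounded directions, (8) and (11) give $\ell_k\ge c\|F_k\|$ with $c>0$. The right side of (12) is then at least a constant times $\|F_k\|^2$. By Robinson's theorem [9], the piecewise affine map $F$ satisfies $\operatorname{dist}(x,F^{-1}(0))\le C'\|F(x)\|$ whenever $\|F(x)\|$ is small. So the distance to the zero set decreases geometrically. By (12), the distance from $x_k$ to the limit is at most twice that distance. □

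We turn to divergence. We say that a run *explodes* if

$$\|F_{k+1}\|\ge2^k\|F_k\|>0\quad\text{for all }k\ge1$$

and the objective in (1), evaluated at $[x_k]$, tends to infinity.

The next lemma is the key step. Suppose $d_k$ points nearly along a ray of $\Phi$ on which (3) fails far from the origin. A long step is then accepted and the residual grows. The growth makes $\theta_{k+1}$ large, so the next direction points almost the same way.

**Lemma 4.** For $\epsilon\in(0,1)$ and $\varsigma\in(0,2)$ there are $\eta\in(0,1)$ and $K>0$, depending only on $\epsilon$ and $\varsigma$, with the following property. Let $\lambda\ge1$ and $\beta\lambda\ge K$, and let $p\in\Phi$ be a unit vector with

$$-p^TG(p)\ge\sigma+\epsilon\lambda.\tag{13}$$

Run either version of Algorithm 1 with a classical rule. Suppose that, for $j=0$ or $j=1$,

$$\left\|\frac{d_j}{\|d_j\|}-p\right\|\le\eta,\qquad \|x_j\|+\|D\|\le\eta\beta\|d_j\|,\qquad F_j^Td_j\le-\tfrac16\|F_j\|^2<0.\tag{14}$$

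Then the run explodes, and no restart occurs after iteration $j$.

*Proof.* The map $\psi=G/\lambda$ is positively homogeneous and $3$-Lipschitz. Put

$$\pi=-p^T\psi(p),\qquad q=\psi(p)_-.$$

By (13), $\epsilon+\sigma/\lambda\le\pi\le\|\psi(p)\|\le3$. Since $p\ge0$, we have $q=(Ap)_-/\lambda$ and $\|q\|\ge q^Tp\ge\pi$. The inequality $G(q)\le Aq$ and the symmetry of $A$ now give

$$-p^T\psi(q)\ge-p^TAq/\lambda=\|q\|^2\ge\epsilon^2.\tag{15}$$

*One iteration.* Put $\omega=\beta\|d_k\|$ and suppose that

$$\left\|\frac{d_k}{\|d_k\|}-p\right\|\le2\eta,\qquad \|x_k\|+\|D\|\le\eta\omega.\tag{16}$$

The constants in $O(\eta)$ below depend only on $\epsilon$. Since $p\in\Phi$, the first trial point satisfies, in both versions,

$$z=\omega(p+O(\eta)),\qquad F(z)=\omega\lambda(\psi(p)+O(\eta)).$$

Hence $F(z)^T(x_k-z)=\omega^2\lambda(\pi+O(\eta))$, which is at least $\sigma\omega^2$ when $\eta$ is small. So $t_k=\beta$, and Step 3 yields

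$$x_{k+1}=\omega(cq+O(\eta)),\qquad c=\frac{\varsigma\pi}{\|\psi(p)\|^2}\in\left[\frac{\varsigma\epsilon}9,\frac2\epsilon\right].$$

It follows that $F_{k+1}=\omega\lambda(c\psi(q)+O(\eta))$. By (15), we can fix $\eta$ so small that (16) implies

$$-F_{k+1}^Td_k\ge\Gamma\|d_k\|^2,\qquad -p^TAx_{k+1}\ge\Gamma\|d_k\|,\qquad\text{where }\Gamma=\frac{\varsigma\epsilon^3\beta\lambda}{10}.\tag{17}$$

Choose $K$ so that $\beta\lambda\ge K$ implies $\Gamma\ge288/\eta$.

*Induction.* Put $Q_k=\|d_k\|/\|F_k\|$. We show that, for all $k\ge j$, (16) holds, $F_k^Td_k<0$ and $Q_k\ge2^{k-j}/6$. For $k=j$ this follows from (14). Assume it up to $k$. By (17),

$$\|F_{k+1}\|\ge\Gamma\|d_k\|=\Gamma Q_k\|F_k\|\ge48\cdot2^{k-j}\|F_k\|.\tag{18}$$

Each of the four formulas for $\theta_{k+1}$ therefore has numerator at least $\|F_{k+1}\|^2/2$. Each has denominator in $(0,6\|F_k\|\|d_k\|]$. Consequently

$$\theta_{k+1}\|d_k\|\ge\frac{\|F_{k+1}\|^2}{12\|F_k\|}\ge\frac{\Gamma Q_k}{12}\|F_{k+1}\|.\tag{19}$$

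Since $\theta_{k+1}>0$ and $F_{k+1}^Td_k<0$, we get $F_{k+1}^Td_{k+1}\le-\|F_{k+1}\|^2$. So there is no restart. Also $Q_{k+1}\ge\Gamma Q_k/12-1\ge2Q_k$. By (19),

$$\left\|\frac{d_{k+1}}{\|d_{k+1}\|}-\frac{d_k}{\|d_k\|}\right\|\le\frac{2\|F_{k+1}\|}{\theta_{k+1}\|d_k\|}\le\frac{144}{\Gamma}\,2^{j-k}.$$

These bounds sum to at most $288/\Gamma\le\eta$, which preserves the first part of (16). For the second part, use (10) and $\|d_{k+1}\|\ge\|F_{k+1}\|\ge\Gamma\|d_k\|$ to obtain

$$\|x_{k+1}\|+\|D\|\le3\beta\|d_k\|\le\eta\beta\|d_{k+1}\|.$$

This completes the induction.

The residual bound is (18). By (17), $\|Ax_k\|\to\infty$. Hence $\|H[x_k]\|\to\infty$, and the objective tends to infinity. □

It remains to show that a run starting with $d_0=-F_0$ can reach the situation (14) as soon as $\|H\|>2$.

**Theorem 3.** Fix any $H$, $w$ and $\delta$, and use the LS or PRP rule. The following are equivalent:

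(i) $\|H\|\le2$.

(ii) For all parameters and starting points, the feasible version stops at a zero of $F$ or converges to one.

(iii) For all parameters and starting points, the feasible version has bounded iterates.

Moreover, let $\|H\|>2$, $\rho\in(0,1)$ and $0<\tau\le1/6$. Then there are $\beta,\sigma,\varsigma$ and a nonempty open set of starting points for which both versions explode without ever restarting.

*Proof.* Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). It suffices to prove the last assertion. Let $\lambda>4$. We first take $D=0$ and $x_0=E(1,0)$. By Lemma 1 we may compute in $\mathbf R^2$, where $F_0=(1,-\lambda)$ and $d_0=(-1,\lambda)$.

*The target for $x_1$.* Suppose $x_1=(1-s,s)$ with $1/2<s\le1$. Put $q=\lambda(2s-1)$ and $\nu=\min\{1,s/q\}$. Then $F_1=q(-1,\nu)$. The two rules agree at $k=1$ and give

$$\theta_1=\frac{q\,\big(q(1+\nu^2)+1+\nu\lambda\big)}{1+\lambda^2},\qquad d_1=q(1,-\nu)+\theta_1(-1,\lambda).$$

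Consider the continuous function

$$s\mapsto\frac{(1,-2)\cdot d_1}{q}=1+2\nu-(1+2\lambda)\frac{\theta_1}q.$$

As $s\downarrow1/2$, it tends to $(\lambda-1)(\lambda-2)/(1+\lambda^2)>0$. At $s=1$ we have $q=\lambda$, $\nu=1/\lambda$ and $\theta_1>1$, so it is negative. Fix a root $s\in(1/2,1)$.

Then $d_1=c(2,1)$ for some $c$. Taking the inner product with $(\lambda,1)$ and using $\lambda>4$, we find

$$c=\frac{q(\lambda-\nu)}{2\lambda+1}>\frac q3,\qquad -F_1^Td_1=cq(2-\nu)>\frac{q^2}3\ge\frac16\|F_1\|^2.\tag{20}$$

*Reaching the target.* Choose $\kappa\in(\max\{s,\rho\},1)$ so close to $1$ that $t_0=\kappa/(1+\lambda)$ satisfies $\lambda(1-\kappa)<1-t_0$. Put $\varsigma=2s/\kappa\in(1,2)$.

If $t>1/(1+\lambda)$, the trial point $z=(a,b)$ satisfies $a<1$ and $b>\max\{a,0\}$ in both versions. Then $f(z)$ has signs $(-,+)$, while $x_0-z$ has signs $(+,-)$. So (9) fails strictly. This applies to every $t\ge t_0/\rho$.

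At $t=t_0$ we have $z_0=(1-t_0,\lambda t_0)$ and

$$f(z_0)=\lambda(1-\kappa)(1,-1),\qquad f(z_0)^T(x_0-z_0)=\lambda\kappa(1-\kappa)>0.$$

Choose $0<\sigma<(\lambda-4)/10$ so small that (9) holds strictly here. For every $\beta=t_0\rho^{-i}$ with integer $i\ge0$, the line search returns $t_0$. Step 3 then gives

$$x_1=x_0-\frac{\varsigma\kappa}2(1,-1)=(1-s,s).$$

*Applying Lemma 4.* The unit vector $p=E(2,1)/\sqrt5$ satisfies $-p^TG(p)=(\lambda-4)/5$. So (13) holds with $\epsilon=(\lambda-4)/(10\lambda)$. Take $\eta$ and $K$ from Lemma 4. The vectors $x_1$ and $d_1$ do not depend on $i$, so we can choose $i$ with $\beta\lambda\ge K$ and $\|x_1\|<\eta\beta\|d_1\|$. By (20), there is no restart at $k=1$, and (14) holds strictly with $j=1$.

*General data.* We have used finitely many strict inequalities between quantities that depend continuously on $(x_0,D)$. They persist for all $x_0$ in a neighbourhood $U$ of $E(1,0)$ in $\Phi$ and all sufficiently small $D$. For $M>0$, the run from $Mx_0$ with data $D$ is $M$ times the run from $x_0$ with data $D/M$, and (14) is invariant under this scaling. So for the given $D$ and large $M$, every run starting in $MU$ explodes. The set $MU$ has nonempty interior. □

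## 4 Counterexamples and discussions

We first show that, for general bounded directions, projecting the trial points is what extends the range from $\sqrt2$ to $2$. The directions in this example are constructed for the purpose and do not come from a CG formula.

**Theorem 4.** Let $\bar\lambda>2$, $\varsigma\in(0,2)$ and $\beta>0$. There is a problem with $\|H\|^2<\bar\lambda$ on which the plain version, for all sufficiently small $\sigma$ and $\tau$, has a cycle of length two with bounded directions satisfying (8).

*Proof.* Choose $2<\kappa<\kappa'<\bar\lambda$. Take $c>0$ so small that $p=c^2/\kappa$ satisfies $p+\kappa'<\bar\lambda$. The matrix

$$B=\begin{pmatrix}p&c\\c&\kappa'\end{pmatrix}$$

is positive definite and has norm less than $\bar\lambda$. Let $H=B^{1/2}$, and choose $w$ with $H^Tw=B(M,0)+(\delta,0)$.

Consider points $x=(a,b)$ with $a=(M+\xi,a_2)$ and $b=(0,b_2)$, and use $(\xi,a_2,b_2)$ as coordinates. On any prescribed bounded set of coordinates, if $M$ and $\delta$ are large enough, the $b_1$-component of $F$ vanishes and the others are

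$$F(\xi,a_2,b_2)=\big(p\xi+c(a_2-b_2),\ a_2,\ b_2\big).$$

Define $\ell>0$ by $\frac12+\ell\frac{\kappa-2}{c^2+2}=\frac1\varsigma$, and put

$$x_0=(c/2,1,0),\qquad z_0=\ell(-c/p,1,-1),\qquad d_0=(z_0-x_0)/\beta.$$

Then $F(z_0)=\ell(c,1,-1)$, and direct calculation gives

$$F_0^T(z_0-x_0)=-(1+p/2)(\ell\kappa+c^2/2)+\ell-1<0,\qquad F(z_0)^T(x_0-z_0)=\frac{\ell(c^2+2)}\varsigma.$$

For small $\tau$ and $\sigma$, (8) holds and $t_0=\beta$. Step 3 gives $x_1=x_0-(c,1,-1)=(-c/2,0,1)$. The isometry $(\xi,a_2,b_2)\mapsto(-\xi,b_2,a_2)$ commutes with the displayed formula for $F$ and interchanges $x_0$ and $x_1$. The image of $d_0$ therefore leads back to $x_0$. □

Next we consider MLSTM. With the parameters of [6, Section 4], it is the plain version with $\beta=1$, $\rho=0.6$, $\sigma=10^{-3}$, $\varsigma=1.6$, no restart, $d_0=-F_0$ and

$$d_k=-\gamma_kF_k+\frac{(F_k^T\bar y_{k-1})d_{k-1}-(F_k^Td_{k-1})\bar y_{k-1}}{\max\{-d_{k-1}^TF_{k-1},\ 0.5\|\bar y_{k-1}\|\|d_{k-1}\|\}}.\tag{21}$$

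Here $\bar y_{k-1}=y_{k-1}+s_{k-1}$ and

$$\gamma_k=\frac{\max\{0.5\|s_{k-1}\|^2,\ 0.6\,s_{k-1}^T\bar y_{k-1}\}}{s_{k-1}^T\bar y_{k-1}}.$$

If $s_{k-1}^Ty_{k-1}>0$, then $\gamma_k=0.6$ and $F_k^Td_k=-0.6\|F_k\|^2$. Lemma 4 does not cover this rule, so a separate argument is needed.

**Theorem 5.** There is an absolute constant $\lambda_0$ with the following property. Suppose that

(a) $\lambda\ge\lambda_0$, and $0.6^i\lambda\in[0.8,0.95]$ for some integer $i$;

(b) $u_0\ne0$, $Bu_0=\lambda u_0$ and $\delta\sqrt n\le\|u_0\|$;

(c) the nonzero entries of $u_0$ have equal modulus, or $\delta=0$.

Then MLSTM, from the customary starting point, satisfies $\|F_{k+1}\|\ge(\lambda/3)\|F_k\|>0$ for all $k\ge1$.

For $n=1$, conditions (b) and (c) hold whenever $\delta<|u_0|$, that is, whenever the minimizer of (1) is nonzero.

*Proof.* Scale $w$, $\delta$ and the iterates so that $\|u_0\|=1$, and take $v=u_0$ in Lemma 1. Let $N$ be the number of nonzero entries of $v$. By (c), $D$ agrees with $E(\delta\sqrt N-1,\delta\sqrt N+1)$ on the support of $E(1,1)$. Off this support, $F(E(a,b))$ vanishes. Hence the run takes place in $\mathbf R^2$, with $x_0=(1,0)$ and

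$$F(a,b)=\big(\min\{a,\lambda(a-b)+D_1\},\ \min\{b,\lambda(b-a)+D_2\}\big),\qquad |D_1|,|D_2|\le2.$$

Below, $o(1)$ tends to zero as $\lambda\to\infty$, uniformly in $k$ and in the data. We prove the following statement for all $k\ge1$.

$(P_k)$: Both entries of $d_k$ are positive, and the ratio of the smaller to the larger lies in $[0.4,0.9]$. Also $\|d_k\|\ge0.6\|F_k\|$ and $\|x_k\|+1\le\|d_k\|/\sqrt\lambda$.

*The first iteration.* We have $d_0=(-1,\lambda-D_2)$. Put $\vartheta=0.6^i\lambda$ and $q=1.6\vartheta-1\in[0.28,0.52]$. Every trial step $t>0.6^i$ has $t\lambda\ge4/3$. For large $\lambda$, the vector $F(z)$ then has signs $(-,+)$, as does $d_0$, so the step is rejected. At $t=0.6^i$,

$$z_0=(1,\vartheta)+o(1),\qquad F(z_0)=\lambda\big((0,\vartheta-1)+o(1)\big),$$

and the step is accepted. Therefore

$$x_1=(1,1.6\vartheta)+o(1),\qquad F_1=\lambda\big((-q,0)+o(1)\big),$$

and both $y_0$ and $\bar y_0$ equal $\lambda((-q,1)+o(1))$. Thus $s_0^Ty_0>0$, and the denominator in (21) is $\lambda^2(1+o(1))$. We obtain

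$$d_1=\lambda q\big((0.6,q)+o(1)\big).$$

Since $q/0.6\in[0.46,0.87]$, statement $(P_1)$ holds.

*Later iterations.* Assume $(P_k)$. Interchanging the coordinates if necessary, write $d_k=\omega(a,b)$ with $a^2+b^2=1$ and $a>b$. Then $b\in[0.37,0.67]$ and $a-b\ge0.07$. At $z=x_k+d_k$,

$$F(z)=\omega\lambda\big((0,b-a)+o(1)\big),$$

and the first entry of $F(z)$ is positive. Hence $t_k=1$, and

$$x_{k+1}=\omega\big((0,1.6b)+o(1)\big),\qquad F_{k+1}=\omega\lambda\big((-1.6b,0)+o(1)\big).\tag{22}$$

We check that $s_k^Ty_k>0$. The first entry of $s_k$ is nonpositive, because that of $F(z)$ is positive. The first entry of $y_k$ is negative by (22) and $\|F_k\|\le\omega/0.6$. The second entry of $s_k$ is positive. In the second coordinate, $F_{k+1}$ equals $x_{k+1}$ and $F_k$ is at most $x_k$, so the second entry of $y_k$ is positive too. Thus $\gamma_{k+1}=0.6$.

Next, $\bar y_k=F_{k+1}+O(\omega)$ and $|d_k^TF_k|=O(\omega^2)$. So the second term attains the maximum in (21), and

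$$\frac{d_{k+1}}{\|F_{k+1}\|}=(0.6,0)+2\big((a,b)-(a,0)\big)+o(1)=(0.6,2b)+o(1).$$

The new ratio is $0.3/b+o(1)$, and $0.3/b\in[0.44,0.82]$. The other parts of $(P_{k+1})$ follow from $\gamma_{k+1}=0.6$ and (22). Finally, (22) gives

$$\|F_{k+1}\|\ge(1.6\cdot0.37\cdot0.6-o(1))\lambda\|F_k\|\ge(\lambda/3)\|F_k\|.\qquad\square$$

## 5 Application to compressed sensing

Theorem 3 chooses the parameters and the starting point. For Gaussian matrices with entries of unit variance, neither choice is needed.

We use two standard facts [1]. Let $H$ have independent $N(0,1)$ entries, let $m/n\to\alpha\in(0,1]$, and put $W=H^TH/n$. Then $\|W\|\to(1+\sqrt\alpha)^2$ in probability. Also, for each $l$, $n^{-1}\operatorname{tr}W^l$ tends in probability to the $l$-th moment of a Marchenko–Pastur law, whose support contains an interval.

**Theorem 6.** For each $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. Let $H$ be as above, and let $\bar u\ne0$ be a deterministic vector with at most $n/2$ nonzero entries. Suppose

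$$w=H\bar u+\nu,\qquad \|\nu\|\le c_\alpha\|H\bar u\|,\qquad 0\le\delta\le\|H^Tw\|_\infty.$$

Fix any parameters in Algorithm 1, independently of $n$. With probability tending to one, both versions explode from the customary starting point, for every classical rule.

The range of $\delta$ includes every value for which zero is not a minimizer of (1).

*Proof.* Scale so that $\|\bar u\|=1$. All estimates below hold with probability tending to one; in particular $1\le\|W\|\le5$. Define

$$\Psi(g)=\sum_{i=1}^n\big(g_i(Wg)_i\big)_-,$$

which measures the disagreement in sign between $g$ and $Wg$.

We first bound $\Psi(W^2\bar u)$ from below. By rotational invariance, $\bar u^TW^l\bar u$ has the same law as it would have for an independent uniform unit vector $\bar u$. For such a vector its conditional mean is $n^{-1}\operatorname{tr}W^l$, and its conditional variance is $O(\|W\|^{2l}/n)$. So the Gram matrix of $\bar u,W^2\bar u,W^3\bar u$ converges to the Gram matrix of $1,t^2,t^3$ under the limiting law, which is positive definite.

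Let $h,h'$ be the projections of $W^2\bar u,W^3\bar u$ onto $\bar u^\perp$. Their Gram matrix $\Sigma_n$ then converges in probability to a positive definite $\Sigma$ that depends only on $\alpha$. The law of $(h,h')$ is invariant under orthogonal maps fixing $\bar u$. Hence the matrix with columns $h,h'$ is distributed as

$$Z(Z^TZ)^{-1/2}\Sigma_n^{1/2},$$

where $Z$ is an independent $n\times2$ standard Gaussian matrix with its columns projected onto $\bar u^\perp$. Here $Z^TZ/n\to I$.

Choose $\lfloor n/2\rfloor$ indices at which $\bar u$ vanishes. At these indices the rows of $Z$ are independent standard Gaussian vectors, and $h,h'$ agree with $W^2\bar u,W^3\bar u$. By the law of large numbers, their contribution to $\Psi(W^2\bar u)$ tends to $\frac12\mathbf E(XX')_->0$, where $(X,X')\sim N(0,\Sigma)$. Thus $\Psi(W^2\bar u)\ge2c_1$ for some $c_1=c_1(\alpha)>0$.

Now put $g=Wu_0/n=W^2\bar u+WH^T\nu/n$. Then $\|g-W^2\bar u\|\le25c_\alpha$. For any $g'$,

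$$|\Psi(g)-\Psi(g')|\le\|W\|(\|g\|+\|g'\|)\|g-g'\|.$$

So for small $c_\alpha\le1$ we have $\Psi(g)\ge c_1$ and $\sqrt{c_1/5}\le\|g\|\le50$.

At the customary starting point, $Ax_0=n^2(g,-g)$, $\|x_0\|=O(n)$ and $\|D\|=O(n^{3/2})$. Therefore

$$d_0=-F_0=n^2\|g\|\,(p+o(1)),\qquad p=(g_-,g_+)/\|g\|\in\Phi.$$

Since $G(p)\le p-(Ap)_-$ and $Ap=n(-Wg,Wg)/\|g\|$,

$$-p^TG(p)\ge\frac{n\Psi(g)}{\|g\|^2}-1.$$

As $n\le\lambda\le5n$, condition (13) holds for large $n$ with an $\epsilon$ that depends only on $\alpha$. The constants of Lemma 4 do not depend on $n$. Hence $\beta\lambda\ge K$ and (14), with $j=0$, hold for large $n$. Lemma 4 completes the proof. □

The first iteration in this proof uses only $d_0=-F_0$. By (17), on these problems every instance of Algorithm 1 with that first direction, and also MLSTM, begins by multiplying the residual by a factor of order at least $n$.

### 5.1 Consequences for signal and image recovery

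Matrices with orthonormal rows have $\|H\|=1$. So do periodic blurs with a nonnegative kernel of sum one, also after composition with an orthogonal wavelet transform. Experiments with such matrices lie in the monotone range.

Other common normalizations lie beyond the threshold. A matrix with unit columns has $\|H\|^2\ge n/m$, so it exceeds the threshold whenever $n>4m$. A Gaussian matrix with entries of variance $1/m$ has $\|H\|\to1+\alpha^{-1/2}$. This exceeds $2$ at every undersampling ratio $\alpha<1$.

Replacing $(H,w,\delta)$ by $(cH,cw,c^2\delta)$ with $c>0$ leaves the minimizers of (1) unchanged. By Theorem 2, convergence is restored by taking $c\|H\|\le\sqrt2$, or $c\|H\|\le2$ in the feasible version.

## 6 Conclusion

The equation used to apply CG projection schemes to ℓ₁ recovery is not monotone in general, and the schemes can diverge on it. For each individual problem, $\|H\|\le2$ is necessary and sufficient for separation on the orthant. It is also necessary and sufficient for the feasible LS and PRP schemes to converge for all parameters and starting points.

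We have not shown that every direction rule diverges above the threshold. Our divergence proofs cover the classical rules in the settings of Theorems 3 and 6, and MLSTM in the setting of Theorem 5. The rule $d_k=-F_k$ remains open, as does the plain LS scheme for $\sqrt2<\|H\|\le2$.
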